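\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,latexsym,cite}
\title{Attainable Queue Length Exponents for Networks with Unknown I.I.D.\ Traffic in the presence of Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\pr}[1]{{\mathbb P}\left\{#1\right\}}
\newcommand{\expect}[1]{{\mathbb E}\left[ #1 \right]}
\newcommand{\ex}[2]{{\mathbb E}_{#1}\left[ #2 \right]}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}
\maketitle

\begin{abstract}
We determine which exponential decay rates of the queue lengths a scheduler can guarantee when it does not know the traffic statistics, and some flows may be heavy-tailed. The setting is a multi-hop network with fixed routes, per-flow buffers, general scheduling constraints, and a finite-state channel. The arrival and channel processes are mutually independent and i.i.d.\ over time. Each arrival distribution has an atom at zero and a finite moment of order greater than one. Suppose that a target decay rate is prescribed for every flow, under every traffic model whose rates lie strictly inside the rate region. We show that a single policy can meet all the targets, uniformly in time, \emph{if and only if} an explicit relative entropy condition holds. When it holds, the targets are also met in steady state, by a throughput optimal policy that gives every queue its best possible tail coefficient.

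We draw three consequences. If the flows to be protected are known, they can keep all the exponents they could obtain with the other flows removed, at no loss of throughput. If two queues share a server, and it is not known which of them receives a given heavy-tailed input, the best exponent for the light queue is given by a Bhattacharyya-type formula. Finally, with no prior knowledge at all, every light-tailed flow can simultaneously be given a positive `reduced-load' exponent, which depends on the other flows only through their mean rates. This guarantee cannot be improved by a uniform factor.
\end{abstract}

\section{Introduction}
Measurements have long shown that traffic in packet networks can be far burstier than classical models allow \cite{leland}, and heavy-tailed distributions are a standard way to describe such bursts. When a heavy-tailed flow shares resources with light-tailed flows, the scheduler decides who bears the cost of the bursts. Generalized processor sharing protects a light-tailed flow whose weight exceeds its load \cite{BMv03}, but choosing the weights requires knowledge of the arrival rates. Max-weight scheduling \cite{TE92} is throughput optimal without such knowledge, but it can pass heavy tails on to the light-tailed flows.

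Jagannathan, Markakis, Modiano and Tsitsiklis \cite{JMMT} quantified this effect for a heavy queue $H$ and a light queue $L$ that share a server. They showed that every max-weight-$\alpha$ policy leaves $L$ with a power-law-like tail. Priority for $L$ gives both queues their best tails, namely the intrinsic exponent $E_L$ and the tail coefficient $C_H-1$, but priority is not throughput optimal in general networks. As a compromise they proposed the log-max-weight (LMW) policy, whose light queue exponent is $\min(E_L,C_H-1)$ for regularly varying input, and they asked for extensions to general networks. Later work treated two queues with ON/OFF channels \cite{JMMT14}, response times \cite{NJW16}, and the finiteness of moments under max-weight and back-pressure policies in networks \cite{MMT14,MMT16,ST21}.

These papers analyze particular policies, and the remedies they propose must be told which flows are heavy-tailed. This leaves a basic question open. \emph{Which tails can be guaranteed by any policy at all, and how does the answer depend on what is known about the traffic?}

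For light-tailed inputs, there are policies that attain or approach the best decay rate of one fixed function of the queue lengths. Examples are the longest queue \cite{Stolyar08,VL10}, the sum of the queues \cite{SdV10}, and end-to-end backlogs in multi-hop networks \cite{VLYS10}. Such criteria do not answer our question. Any of them has decay rate zero once it involves a heavy-tailed flow, and we may not know which flows to leave out. The guarantee has to differ from flow to flow, and from one traffic model to another. Guarantees for different models can then conflict, as Wierman and Zwart \cite{WZ12} found for response times in a single queue.

In this paper, we answer the question for multi-hop networks with fixed routes and time-varying channels. The inputs are independent and i.i.d., and each arrival distribution has an atom at zero and a finite moment of order greater than one. We let the designer prescribe an arbitrary target exponent $E_i(P)$ for each flow $i$ and each traffic model $P$. To a possible empirical distribution $\nu$ of the inputs, with mean arrival rates $m_i(\nu)$, we associate the \emph{demand}
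$$r_i(\nu)=\sup_P\left[m_i(\nu)-\frac{D(\nu\|P)}{E_i(P)}\right]^+,$$
where $D$ denotes relative entropy. Our main result, Theorem~\ref{main}, states that \emph{one policy can meet all the targets if and only if, for every $\nu$, the demands lie in the rate region determined by $\nu$}. The targets are understood to hold uniformly in time, or in the steady state of a regenerative policy. Whenever they are feasible, they are met by a throughput optimal policy that we call entropy rationing. Under this policy every flow also has the best possible tail coefficient. Thus, \emph{neither throughput optimality nor optimal tail coefficients for the heavy queues cost anything in the exponents of the light queues}.

Several questions now reduce to calculations. When the light-tailed flows are known, the exponents of priority scheduling are compatible with throughput optimality. When the two distributions in the system of \cite{JMMT} are known, but not their assignment to the queues, we find the exact price of this ignorance. When nothing is known, we show that every light-tailed flow can be given an explicit exponent that is unaffected by the burstiness of the others.

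We borrow several ideas. The form of the characterization is modeled on error exponents in hypothesis testing \cite{Hoeffding,Tuncel}, and change of measure is the usual route to converse bounds for a single traffic model \cite{Stolyar08,VL10}. Planning service in blocks is familiar from discrete-review policies \cite{Maglaras}, and tracking an idealized system with a small error is the approach of \cite{SWZ14}. From LMW we take the idea of exposing the light queues only to a very slowly growing function of a heavy-tailed quantity.

Section~\ref{model} describes the network, and Section~\ref{prelim} collects definitions and standard facts. Section~\ref{converse} proves that the entropy condition is necessary, and Section~\ref{policy} analyzes entropy rationing. Section~\ref{region} states the characterization and puts it in closed form. Sections~\ref{labels} and~\ref{reduced} contain the applications, and Section~\ref{concl} discusses the limitations of the results.

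\section{System Model}\label{model}
The network carries $n$ flows, and time is slotted. Packets of flow $i$ pass through their own buffers $(i,1),\dots,(i,h_i)$ in this order, and then leave. In slot $t=1,2,\dots$, the channel is in a state $X(t)$ from a finite set $\mathcal X$. Each state $x$ comes with a finite set $\mathcal S_x$ of \emph{schedules}. A schedule is a vector $s=(s_{i,h})$ of non-negative integers, and each $\mathcal S_x$ contains the zero vector. Let $\bar s\geq1$ be an upper bound on the entries of all schedules.

In slot $t$, the scheduler picks $s(t)\in\mathcal S_{X(t)}$. Buffer $(i,h)$ forwards $s_{i,h}(t)$ packets, or its whole content if that is smaller. At the end of the slot, the forwarded packets join their next buffers, and a burst of $A_i(t)$ new packets joins $(i,1)$. We denote by $q_i(t)$ the total number of flow $i$ packets in the network at the end of slot $t$. The network is initially empty.

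A \emph{policy} chooses $s(t)$ as a function of $X(t)$, the entire past, and possibly an independent random seed. It knows the sets $\mathcal S_x$, but is not told the distribution of the inputs.

For a distribution $\nu_0$ on $\mathcal X$, the \emph{rate region} $\Gamma(\nu_0)$ consists of the vectors $\mu\in\mathbb R_+^n$ for which there exist $\sigma^x\in{\rm conv}(\mathcal S_x)$ with
\begin{equation}\label{rate}
\sum_x\nu_0(x)\sigma^x_{i,h}\geq\mu_i\quad\text{for every buffer }(i,h).
\end{equation}
This set is compact and convex, and it contains every non-negative vector dominated by one of its elements.

The system of \cite{JMMT} has two single-hop flows, one channel state, and the schedules $(0,0)$, $(1,0)$, $(0,1)$. We call it the \emph{single-server system}.

\section{Definitions and Mathematical Preliminaries}\label{prelim}
\subsection{Assumptions on the input processes}
As in \cite{JMMT}, a non-negative random variable $A$ is \emph{light-tailed} if $\expect{e^{\theta A}}<\infty$ for some $\theta>0$, and \emph{heavy-tailed} otherwise. Its \emph{tail coefficient} is $\sup\{p\geq0\mid\expect{A^p}<\infty\}$.

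A \emph{traffic model} is a tuple $P=(P_0,P_1,\dots,P_n)$, where $P_0$ is a distribution on $\mathcal X$ and $P_1,\dots,P_n$ are distributions on $\{0,1,\dots\}$. Under $P$, all the variables $X(t)$ and $A_i(t)$ are independent, with distributions $P_0$ and $P_i$ respectively. We write $\lambda_i=\expect{A_i}$, and let $\mathcal P$ be the set of models with the following properties.
\begin{enumerate}
\item $P_i(0)>0$ for each flow $i$.
\item Each $A_i$ has a tail coefficient $C_i\in(1,\infty]$.
\item $\lambda+\epsilon\mathbf 1\in\Gamma(P_0)$ for some $\epsilon=\epsilon(P)>0$, where $\mathbf 1=(1,\dots,1)$.
\end{enumerate}
No regular variation is assumed.

\subsection{Exponent profiles}
\begin{definition}\label{profile}
An \emph{exponent profile} assigns a number $E_i(P)\in[0,\infty]$ to each flow $i$ and each $P\in\mathcal P$. A policy \emph{attains} the profile if
$$\sup_{t}\ex{P}{e^{\theta q_i(t)}}<\infty\quad\text{for all }P\in\mathcal P,\text{ all }i,\text{ and all }0<\theta<E_i(P).$$
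\end{definition}
Equivalently, $\liminf_{b\to\infty}-\frac1b\log\sup_t\pr{q_i(t)>b}\geq E_i(P)$ under each $P$. A target of zero imposes no requirement. Prior knowledge is therefore expressed by setting the targets to zero for the models that have been ruled out.

We say that a policy is \emph{stable} under $P$ if it is regenerative, as in \cite{MMT14}. That is, there is an aperiodic random time $T\geq1$ of finite mean, at which the network is empty and the system starts afresh, independently of the past. Then $q(t)$ converges in distribution to a steady-state vector $q$, and for $f\geq0$,
\begin{equation}\label{cycle}
\expect{f(q)}=\frac1{\expect T}\sum_{t\geq0}\expect{f(q(t));\ T>t}.
\end{equation}
Fatou's lemma, and a decomposition according to the last regeneration before $t$, give
\begin{equation}\label{sandwich}
\expect{f(q)}\leq\sup_t\expect{f(q(t))}\leq\expect T\,\expect{f(q)}.
\end{equation}
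For stable policies, Definition~\ref{profile} is thus a statement about steady-state tails. A policy is \emph{throughput optimal} if it is stable under every $P\in\mathcal P$.

\subsection{Relative entropy and demands}
The relative entropy of two distributions is $D(\nu\|\pi)=\sum_a\nu(a)\log(\nu(a)/\pi(a))$. We use the following standard facts; see \cite{DZ}. First, for $f\geq0$,
\begin{equation}\label{gibbs}
\ex{\nu}{f}-D(\nu\|\pi)\leq\log\ex{\pi}{e^f}\leq\ex{\pi}{e^f-1}.
\end{equation}
Second, for a function $g\geq0$ on a countable set,
\begin{equation}\label{variational}
\sup_\nu\sum_a\nu(a)\log\frac{g(a)}{\nu(a)}=\log\sum_ag(a),
\end{equation}
where $\nu$ ranges over the finitely supported distributions. Third, $\ell$ independent samples from $\pi$ have empirical distribution $\nu$ with probability at most $e^{-\ell D(\nu\|\pi)}$.

Given $P\in\mathcal P$, we say that $\nu_0$ is \emph{near} $P_0$ if $\|\nu_0-P_0\|_1\leq\epsilon/(4\bar s)$.
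\begin{lemma}\label{near}
If $\nu_0$ is near $P_0$, then $\lambda+\frac{3\epsilon}4\mathbf 1\in\Gamma(\nu_0)$. Otherwise, $D(\nu_0\|P_0)\geq\epsilon^2/(32\bar s^2)$.
\end{lemma}
\emph{Proof:} Replacing $P_0$ by a near $\nu_0$ changes the left side of (\ref{rate}) by at most $\epsilon/4$. The second assertion is Pinsker's inequality, $D(\nu_0\|P_0)\geq\frac12\|\nu_0-P_0\|_1^2$.\qed

A \emph{test law} is a tuple $\nu=(\nu_0,\dots,\nu_n)$ of finitely supported distributions, on the same sets as a traffic model. It may overload the network. We write $m_i(\nu)$ for the mean of $\nu_i$, and $D(\nu\|P)=\sum_{j=0}^nD(\nu_j\|P_j)$.
\begin{definition}
Given a profile, the \emph{demand} of flow $i$ at the test law $\nu$ is
\begin{equation}\label{demand}
r_i(\nu)=\sup\left\{\left[m_i(\nu)-\frac{D(\nu\|P)}\theta\right]^+\ \middle|\ P\in\mathcal P,\ 0<\theta<E_i(P)\right\},
\end{equation}
where an empty supremum is zero. The profile satisfies the \emph{entropy condition} if
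\begin{equation}\label{condition}
r(\nu)\in\Gamma(\nu_0)\quad\text{for every test law }\nu.
\end{equation}
\end{definition}
Under $P$, the inputs imitate $\nu$ for $t$ slots with probability about $e^{-tD(\nu\|P)}$. An exponent $\theta$ tolerates a backlog of about $tD(\nu\|P)/\theta$ on such an event, and the rest of the traffic must be delivered. The scheduler cannot tell which $P$ produced what it sees, which explains the supremum in (\ref{demand}). Note that $0\leq r(\nu)\leq m(\nu)$.

\section{A Limit on All Policies}\label{converse}
Our first result makes this reasoning precise. It places no restriction on the memory of the policy.
\begin{theorem}\label{necessary}
If some policy attains a profile, then the profile satisfies the entropy condition.
\end{theorem}
\emph{Proof:} Fix a test law $\nu$, and run the policy on independent inputs drawn from $\nu$. The expected delivery rate of flow $i$ over the first $t$ slots is
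$$\mu_i^t=m_i(\nu)-\ex{\nu}{q_i(t)}/t.$$
Every delivered packet has crossed every buffer on its route, so $\mu_i^t\leq\frac1t\sum_{u\leq t}\ex{\nu}{s_{i,h}(u)}$ for each $h$. The conditional mean of $s(u)$ given $X(u)=x$ lies in ${\rm conv}(\mathcal S_x)$. Hence $\mu^t\in\Gamma(\nu_0)$, and the sequence $\mu^t$ has a limit point $\mu\in\Gamma(\nu_0)$.

Now let $P\in\mathcal P$ and $0<\theta<E_i(P)$. We apply (\ref{gibbs}) to the joint distribution of the seed and the inputs in the first $t$ slots, and obtain
$$\theta\,\ex{\nu}{q_i(t)}\leq tD(\nu\|P)+\log\ex{P}{e^{\theta q_i(t)}}.$$
The last term is bounded in $t$, so $\mu_i\geq m_i(\nu)-D(\nu\|P)/\theta$. The vector $\mu$ does not depend on $P$ or $\theta$. Therefore $r(\nu)\leq\mu$, and (\ref{condition}) follows.\qed

There is also the familiar limit on the moments, which extends the corresponding bound in \cite{JMMT}.
\begin{proposition}\label{nobetter}
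Let $p>1$. If $\expect{A_i^p}=\infty$, then $\expect{q_i^{p-1}}=\infty$ under every stable policy.
\end{proposition}
\emph{Proof:} If $A_i(1)=a\geq1$, then $q_i(t)\geq a/2$ and $T>t$ for $1\leq t\leq1+a/(2\bar s)$. The sum in (\ref{cycle}) is therefore at least $\expect{A_i^p}/(2^p\bar s)$.\qed

\section{Queue Length Asymptotics for Entropy Rationing}\label{policy}
Throughout this section, we fix a profile that satisfies the entropy condition. The entropy rationing policy divides time into blocks. Block $k\geq1$ has length
$$\ell_k=\left\lceil\sqrt{\log(k+1)}\right\rceil$$
and ends with slot $t_k=\ell_1+\dots+\ell_k$. We set $t_0=0$ and $\ell_0=1$. For each channel state $x$, the policy keeps a first-in-first-out list of schedules from $\mathcal S_x$, which is initially empty.

In slot $t$, the policy removes the first entry from the list of state $X(t)$ and uses it as $s(t)$. If that list is empty, it uses the zero schedule. At the end of a block of length $\ell$, it performs the following steps, with $M=\lfloor\ell^{1/3}\rfloor$.
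\begin{enumerate}
\item \emph{Measure.} Let $\hat\nu_0$ be the empirical distribution of the channel states in the block. Let $\hat\nu_i$ be that of the values $A_i(t)$, after each value larger than $M$ has been replaced by zero.
\item \emph{Ration.} If $m(\hat\nu)\in\Gamma(\hat\nu_0)$, let $\mu(\hat\nu)=m(\hat\nu)+z\mathbf 1$, with $z\geq0$ as large as $\Gamma(\hat\nu_0)$ permits. Otherwise, let $\mu(\hat\nu)=r(\hat\nu)$.
\item \emph{Plan.} By (\ref{condition}), $\mu(\hat\nu)\in\Gamma(\hat\nu_0)$. Using a fixed rule, choose convex combinations $\sigma^x=\sum_s\beta_{x,s}s$ that satisfy (\ref{rate}) for this vector. If state $x$ occurred $N_x$ times in the block, append $N_x$ entries to its list: $\lfloor N_x\beta_{x,s}\rfloor$ copies of each $s\in\mathcal S_x$, and zero schedules for the rest.
\item \emph{Restart.} If the network is empty, clear the lists and start again from block 1.
\end{enumerate}
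Thus the policy decides in hindsight how it should have served the block, and replays those decisions when the same channel states recur. It depends on the profile, but not on the true model. In both cases of step 2, we have $\mu(\hat\nu)\geq r(\hat\nu)$.

\begin{theorem}\label{sufficient}
Suppose that the profile satisfies the entropy condition. Under entropy rationing, the following hold for every $P\in\mathcal P$ and every flow $i$.
\begin{itemize}
\item[(i)] The policy is stable.
\item[(ii)] $\expect{e^{\theta q_i}}<\infty$ for all $0<\theta<E_i(P)$.
\item[(iii)] For each $p>1$, $\expect{q_i^{p-1}}<\infty$ if and only if $\expect{A_i^p}<\infty$. In particular, $q_i$ has tail coefficient $C_i-1$.
\end{itemize}
\end{theorem}

The proof occupies the rest of the section. We fix $P\in\mathcal P$, and study the system in which step 4 is omitted. Let $\tau$ be the first $k\geq1$ for which the network is empty at time $t_k$. Up to time $T=t_\tau$, this system coincides with the actual one. The symbols $c$ and $c'$ denote positive constants, which do not depend on the index or length of a block, and may change from line to line.

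\subsection{Fictitious queues}
Add up the entries appended at the end of block $k$, and let $V_i(k)$ be the smallest total that any buffer of flow $i$ receives. With $\kappa_0=\bar s\sum_x|\mathcal S_x|$, step 3 gives
\begin{equation}\label{rounding}
\left[\ell_k\mu_i(\hat\nu)-\kappa_0\right]^+\leq V_i(k)\leq\bar s\ell_k.
\end{equation}
Write $A_i(u,t]$ for the number of flow $i$ arrivals in slots $u+1,\dots,t$. Define
$$Y_i(k)=A_i(t_{k-1},t_k]-V_i(k),\qquad W_i(k)=\left[W_i(k-1)+Y_i(k)\right]^+,\qquad W_i(0)=0.$$
Then
\begin{equation}\label{lindley}
W_i(k)=\max_{0\leq l\leq k}\ \sum_{l<j\leq k}Y_i(j).
\end{equation}
The vector $Y(k)$ is a function of the inputs in block $k$ alone. The fictitious queues $W_i$ are therefore driven by \emph{independent} increments. We first show that they control the real backlogs.

Let $S_{i,h}(u,t]=\sum_{u<t'\leq t}s_{i,h}(t')$, and let $V_i(u,t]$ be the sum of $V_i(k)$ over all $k$ with $u<t_k\leq t$. Put $\kappa_1=\bar s|\mathcal X|$ and $\kappa=(\kappa_1+\bar s)\max_ih_i$.
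\begin{proposition}\label{fict}
On every sample path,
\begin{equation}\label{track}
S_{i,h}(u,t]\geq V_i(u,t]-\kappa_1\ell_k\quad\text{for }0\leq u\leq t<t_{k+1},
\end{equation}
and
\begin{equation}\label{dominate}
q_i(t)\leq W_i(k)+A_i(t_k,t]+\kappa\ell_k\quad\text{for }t_k\leq t<t_{k+1}.
\end{equation}
\end{proposition}
\emph{Proof:} Suppose that the list of state $x$ has $N$ entries at the start of a block. At the start of the next block, it has $[N-N_x]^++N_x=\max(N,N_x)$ entries. Since the block lengths are non-decreasing, no list has more than $\ell_k$ entries before time $t_{k+1}$. Each entry appended during $(u,t]$ has either been used during $(u,t]$, or is still on a list at time $t$. This proves (\ref{track}).

Next, let $d_h(t)$ be the number of packets forwarded by buffer $(i,h)$ up to time $t$, and let $d_0(t)=A_i(0,t]$. Suppose that $u+1\leq t$ is the last slot in which this buffer forwarded fewer packets than it was offered. It forwarded its whole content in that slot, so $d_h(t)=d_{h-1}(u)+S_{i,h}(u+1,t]$. If there is no such slot, then $d_h(t)=S_{i,h}(0,t]$, and we take $u=0$. In both cases, for $t<t_{k+1}$, (\ref{track}) yields
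$$d_h(t)\geq d_{h-1}(u)+V_i(u,t]-(\kappa_1+\bar s)\ell_k.$$
Applying this for $h=h_i,\dots,1$ in turn, we find a time $u\leq t$ with
$$q_i(t)=d_0(t)-d_{h_i}(t)\leq A_i(u,t]-V_i(u,t]+\kappa\ell_k.$$
If $t_l\leq u<t_{l+1}$, then replacing $u$ by $t_l$ leaves $V_i(u,t]$ unchanged and does not decrease $A_i(u,t]$. Now (\ref{dominate}) follows from (\ref{lindley}).\qed

\subsection{Behavior over one block}
Let $Z(k)=\max_iY_i(k)$. The next result is the core of the proof.
\begin{proposition}\label{block}
\begin{itemize}
\item[(a)] If $0<\theta<E_i(P)$, then $\expect{e^{\theta A_i}}<\infty$, and $\expect{e^{\theta Y_i(k)}}\to0$ as $k\to\infty$.
\item[(b)] $\expect{Z(k)}\leq-\epsilon\ell_k/4$ for all large $k$.
\end{itemize}
\end{proposition}
\emph{Proof:} We drop the index $k$, and let $\ell\to\infty$. Call a test law $\nu$ \emph{good} if $m(\nu)+\frac\epsilon2\mathbf 1\in\Gamma(\nu_0)$, and \emph{bad} otherwise. For a good law, step 2 gives $\mu(\nu)\geq m(\nu)+\frac\epsilon2\mathbf 1$.

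\emph{Step 1: Bad laws have large relative entropy.} We claim that every bad value $\nu$ of $\hat\nu$ satisfies
\begin{equation}\label{badcost}
D(\nu\|P)\geq c/M.
\end{equation}
If $\nu_0$ is not near $P_0$, this follows from Lemma~\ref{near}. If it is near, the same lemma shows that $m_j(\nu)>\lambda_j+\epsilon/4$ for some flow $j$. Let $f(a)=ua/M$ for $a\leq M$ and $f(a)=0$ otherwise, where $u>0$. By convexity, $e^{f(a)}-1\leq(e^u-1)a/M$. Since $\nu_j$ is supported on $\{0,\dots,M\}$, (\ref{gibbs}) gives
$$M\,D(\nu_j\|P_j)\geq u(\lambda_j+\epsilon/4)-\lambda_j(e^u-1).$$
The right side is positive for a small fixed $u$, which proves (\ref{badcost}).

\emph{Step 2: The arrivals have exponential moments.} Let $0<\theta<\theta'<E_i(P)$. Consider the test law with $\nu_0=P_0$, with $\nu_i$ concentrated at a point $a$, and with the other arrival distributions concentrated at zero. By (\ref{condition}), $r_i(\nu)\leq\bar s$, so $D(\nu\|P)\geq\theta'(a-\bar s)$. Since $P_j(0)>0$ for all flows $j$, this means that $P_i(a)\leq ce^{-\theta'a}$. Hence $\expect{e^{\theta A_i}}<\infty$, and $\expect{e^{\theta A_i};\,A_i>M}$ decays exponentially in $M$.

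\emph{Step 3: Large bursts have little effect on the measurement.} Let $\theta$ be as in Step 2, or let $\theta=0$. Denote by $O_i$ the total size of the flow $i$ bursts in the block that exceed $M$. Put
$$\eta_i=\expect{e^{\theta A_i};\,A_i>M},\qquad\eta_j=\pr{A_j>M}\quad(j\neq i).$$
All of these are $o(1/M)$, by Step 2 and the finiteness of the means.

The quantity $\expect{e^{\theta O_i};\,\hat\nu=\nu}$ is a sum of products of weights, taken over the modified input sequences with empirical law $\nu$. A channel state $x$ has weight $P_0(x)$, and a value $1\leq a\leq M$ of flow $j$ has weight $P_j(a)$. The value zero has weight $P_j(0)+\eta_j\leq P_j(0)e^{\eta_j/P_j(0)}$. Comparing with the probability that the unmodified inputs have empirical law $\nu$, we get
\begin{equation}\label{types}
\expect{e^{\theta O_i};\,\hat\nu=\nu}\leq\exp\Big(\ell\sum_{j=1}^n\frac{\eta_j}{P_j(0)}-\ell D(\nu\|P)\Big)=e^{o(\ell/M)-\ell D(\nu\|P)},
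\end{equation}
uniformly in $\nu$. Moreover, $\hat\nu$ takes at most $(\ell+1)^{|\mathcal X|+n(M+1)}=e^{o(\ell/M)}$ values.

\emph{Step 4: Conclusion.} By (\ref{rounding}),
$$Y_i\leq O_i+\ell\left(m_i(\hat\nu)-\mu_i(\hat\nu)\right)+\kappa_0.$$
The difference $m_i(\nu)-\mu_i(\nu)$ is at most $-\epsilon/2$ for good $\nu$. It is at most $D(\nu\|P)/\theta'$ for every $\nu$, because $\mu(\nu)\geq r(\nu)$. We sum (\ref{types}) over the good and the bad values separately, and use (\ref{badcost}), to obtain
$$\expect{e^{\theta Y_i}}\leq e^{\theta\kappa_0+o(\ell/M)}\left(e^{-\theta\epsilon\ell/2}+e^{-(1-\theta/\theta')c\ell/M}\right)\to0.$$
This proves (a).

For (b), use (\ref{types}) with $\theta=0$ to see that $\hat\nu$ is bad with probability at most $e^{-c\ell/M+o(\ell/M)}$. We have $Z\leq\sum_jO_j-\epsilon\ell/2+\kappa_0$ when $\hat\nu$ is good, and $Z\leq\sum_jO_j+M\ell$ always. Also, $\expect{O_j}=\ell\,\expect{A_j;\,A_j>M}=o(\ell)$. Thus $\expect Z\leq-\epsilon\ell/2+o(\ell)$.\qed

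We also record that, by (\ref{rounding}) and Minkowski's inequality,
\begin{equation}\label{moment}
\expect{|Y_i(k)|^p}\leq c\,\ell_k^p\quad\text{whenever }p\geq1\text{ and }\expect{A_i^p}<\infty.
\end{equation}

\subsection{The length of a cycle}
\begin{proposition}\label{length}
There exists $\delta>0$ such that $\pr{\tau>k}\leq c(k+1)^{-1-\delta}$ for all $k\geq0$.
\end{proposition}
\emph{Proof:} Choose $p\in(1,2]$ such that $\expect{A_j^p}<\infty$ for every $j$. Let $W(0)=0$ and $W(k)=[W(k-1)+Z(k)]^+$, so that $W(k)\geq W_i(k)$ for each $i$. Set
$$J=\lceil4(\kappa+2\kappa_1)/\epsilon\rceil,\qquad K=J\max_ih_i.$$
Choose $k_0$ so that, for all $k\geq k_0$, the bound of Proposition~\ref{block}(b) holds, $\kappa_0\leq\epsilon\ell_k/4$, $\ell_{k+K}\leq2\ell_k$, and $\hat\nu_0$ in block $k$ is near $P_0$ with probability at least $1/2$.

Call a block \emph{quiet} if it has no arrivals and $\hat\nu_0$ is near $P_0$. A quiet block is good by Lemma~\ref{near}. Hence $V_i(k)\geq\epsilon\ell_k/4$ for every flow, if block $k\geq k_0$ is quiet.

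Suppose that $W(k)=0$ for some $k\geq k_0$, and that the next $K$ blocks are quiet. By (\ref{dominate}), each flow has at most $\kappa\ell_k$ packets at time $t_k$. By (\ref{track}), any $J$ consecutive blocks among these $K$ offer each buffer at least $J\epsilon\ell_k/4-2\kappa_1\ell_k\geq\kappa\ell_k$ units of service. The first $J$ blocks thus empty the first buffer of every flow, the next $J$ empty the second, and so on. Consequently, $\tau\leq k+K$.

We next count the opportunities for this to happen. Define the stopping times
$$\zeta_0=k_0,\qquad\zeta_{j+1}=\min\{l\geq\zeta_j+K\mid W(l)=0\}.$$
Fix a large $k$, and let $N=\lceil k^\beta\rceil$, where $\beta>0$ satisfies $p-\beta(1+p)>1$. If $\tau>k$, then one of the following events occurs.
\begin{itemize}
\item[(a)] $\zeta_{N+1}\leq k$, and none of $\zeta_1,\dots,\zeta_N$ is followed by $K$ quiet blocks.
\item[(b)] For some $0\leq j\leq N$, we have $\zeta_j\leq k$ and $\zeta_{j+1}-\zeta_j>(k-k_0)/(N+1)$.
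\end{itemize}
Given the past up to block $\zeta_j\leq k$, the next $K$ blocks are quiet with probability at least
$$\Big(\tfrac12\prod_{i=1}^nP_i(0)^{\ell_{3k}}\Big)^K=k^{-o(1)},$$
because $\ell_{3k}=o(\log k)$. Event (a) therefore has probability at most $\exp(-k^{\beta-o(1)})$.

For (b), condition on the value of $\zeta_j\leq k$. The variable $W(\zeta_j+K)$ has $p$-th moment at most $c\,\ell_{3k}^p$. This follows from (\ref{moment}), since $W(\zeta_j)=0$ for $j\geq1$, and $\zeta_0$ is a constant. The next $k$ increments $Z(\cdot)$ are independent of this variable and of each other. Their means are at most $-\epsilon/4$, and their $p$-th absolute moments are at most $c\,\ell_{3k}^p$. By Lemma~\ref{passage} in the appendix, $\min(\zeta_{j+1}-\zeta_j-K,\,k)$ has $p$-th moment at most $k^{o(1)}$. Markov's inequality and a union bound now show that (b) has probability at most
$$(N+1)\,k^{o(1)}\,(k/N)^{-p}=k^{\beta(1+p)-p+o(1)}.$$
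The result follows from the choice of $\beta$.\qed

\subsection{Steady-state tails}
\emph{Proof of Theorem~\ref{sufficient}:} By Proposition~\ref{length}, $\expect T=\sum_{k\geq0}\ell_{k+1}\pr{\tau>k}<\infty$. Since $\ell_1=1$, we also have $\pr{T=1}\geq\prod_{i=1}^nP_i(0)>0$. The policy restarts at $T$, so (i) holds.

Let $0<\theta<E_i(P)$. The factors $\expect{e^{\theta Y_i(j)}}$ are all finite, and by Proposition~\ref{block}(a), all but finitely many are at most $1/2$. For $l\leq k$, the event $\{\tau>k\}$ is contained in $\{\tau>l\}$, which is independent of the blocks after $l$. Hence, by (\ref{lindley}),
\begin{align*}
\expect{e^{\theta W_i(k)};\,\tau>k}&\leq\sum_{l=0}^k\pr{\tau>l}\prod_{l<j\leq k}\expect{e^{\theta Y_i(j)}}\\
&\leq c\sum_{l=0}^k(l+1)^{-1-\delta}2^{-(k-l)}\leq c'(k+1)^{-1-\delta}.
\end{align*}
Substituting (\ref{dominate}) into (\ref{cycle}), we obtain
$$\expect{e^{\theta q_i}}\leq c\sum_{k\geq0}\ell_{k+1}\,e^{\theta\kappa\ell_k}\,\expect{e^{\theta A_i}}^{\ell_{k+1}}(k+1)^{-1-\delta}.$$
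The product of the first three factors in the sum is $k^{o(1)}$. The series converges, which proves (ii).

Finally, suppose that $\expect{A_i^p}<\infty$, where $p>1$. For $k\geq k_0$, Proposition~\ref{block}(b), (\ref{moment}), and Lemma~\ref{drift} in the appendix give
$$\expect{W_i(k+1)^p-W_i(k)^p;\,\tau>k}\leq-\frac\epsilon8\ell_{k+1}\expect{W_i(k)^{p-1};\,\tau>k}+c\,\ell_{k+1}^p\pr{\tau>k}.$$
The left sides telescope up to the stopping time $\tau$, so their partial sums from $k_0$ onward are at least $-\expect{W_i(k_0)^p}>-\infty$. The last terms are summable by Proposition~\ref{length}. Therefore
$$\sum_{k\geq0}\ell_{k+1}\expect{W_i(k)^{p-1};\,\tau>k}<\infty.$$
The other two terms of (\ref{dominate}) contribute at most $c\sum_k\ell_{k+1}^p\pr{\tau>k}$ to (\ref{cycle}). Thus $\expect{q_i^{p-1}}<\infty$. Together with Proposition~\ref{nobetter}, this proves (iii).\qed

\begin{remark}
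A large burst prolongs the cycle, and the other flows feel this through the term $\kappa\ell_k$ in (\ref{dominate}). The blocks must grow without bound, so that Proposition~\ref{block} eventually applies to every model. They grow more slowly than $\log k$, so that the heavy tail of the cycle does not affect any exponent. This is why the cap $C_H-1$ of the LMW policy does not appear.
\end{remark}

\section{The Attainable Exponents}\label{region}
We now combine the two directions, and eliminate the test laws from the entropy condition. For a non-negative vector $v=(v_{i,h})$ of buffer weights, let
$$w_i=\sum_hv_{i,h},\qquad\Phi_x(v)=\max_{s\in\mathcal S_x}v\cdot s.$$
Thus $\Phi_x(v)$ is the weight of a max-weight schedule in state $x$. By the separating hyperplane theorem, a vector $\mu\geq0$ lies in $\Gamma(\nu_0)$ if and only if
\begin{equation}\label{support}
w\cdot\mu\leq\sum_x\nu_0(x)\Phi_x(v)\quad\text{for all }v\geq0.
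\end{equation}
\begin{definition}
A \emph{conflict} for a profile consists of buffer weights $v\geq0$ and, for each $i$ in $I=\{i\mid w_i>0\}$, a model $P^i\in\mathcal P$ and a number $0<\theta_i<E_i(P^i)$. We require that the numbers $\gamma_i=w_i/\theta_i$, $i\in I$, add up to one.
\end{definition}
In a conflict, each flow invokes the guarantee that it was given under a model of its own choosing.

\begin{theorem}\label{main}
For any exponent profile on $\mathcal P$, the following are equivalent.
\begin{itemize}
\item[(i)] Some policy attains the profile.
\item[(ii)] Some throughput optimal policy attains the profile, and gives each $q_i$ the tail coefficient $C_i-1$ under every $P\in\mathcal P$.
\item[(iii)] The entropy condition (\ref{condition}) holds.
\item[(iv)] Every conflict satisfies, with the convention $0\cdot\infty=0$,
\begin{equation}\label{closed}
\Big(\sum_xe^{-\Phi_x(v)}\prod_{i\in I}P_0^i(x)^{\gamma_i}\Big)\prod_{j=1}^n\Big(\sum_{a\geq0}e^{w_ja}\prod_{i\in I}P_j^i(a)^{\gamma_i}\Big)\leq1.
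\end{equation}
\end{itemize}
\end{theorem}
\emph{Proof:} Clearly (ii) implies (i). Theorem~\ref{necessary} shows that (i) implies (iii). Theorem~\ref{sufficient} and (\ref{sandwich}) show that (iii) implies (ii).

Next, fix a test law $\nu$. If $r(\nu)\in\Gamma(\nu_0)$, then (\ref{demand}) and (\ref{support}) show that every conflict satisfies
\begin{equation}\label{halfspace}
\sum_{i\in I}\left(w_im_i(\nu)-\gamma_iD(\nu\|P^i)\right)\leq\sum_x\nu_0(x)\Phi_x(v).
\end{equation}
Conversely, suppose that (\ref{halfspace}) holds for those conflicts in which \emph{every term on the left is positive}. We verify (\ref{support}) for $\mu=r(\nu)$. Set to zero the weights of all flows with $r_i(\nu)=0$. This does not change $w\cdot r(\nu)$, and does not increase $\Phi_x(v)$. For each flow that still has positive weight, choose $P^i$ and $\theta_i$ that give a positive value in (\ref{demand}), arbitrarily close to the supremum. Since (\ref{support}) is homogeneous in $v$, we may rescale $v$ so that $\sum_iw_i/\theta_i=1$. Then (\ref{halfspace}) yields (\ref{support}) in the limit.

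Thus (iii) is equivalent to (\ref{halfspace}) holding for all conflicts and all test laws. For a fixed conflict, the left side of (\ref{halfspace}) minus the right side is a sum of $n+1$ terms, one for each of $\nu_0,\dots,\nu_n$. By (\ref{variational}), the suprema of these terms are the logarithms of the factors in (\ref{closed}). Hence (iii) and (iv) are equivalent.\qed

If the model $P$ is known, the targets vanish at all other models, and the geometric means in (\ref{closed}) collapse.
\begin{corollary}\label{known}
For a known model $P\in\mathcal P$, the exponents $E_1,\dots,E_n$ are attainable if and only if
$$\expect{e^{-\Phi_X(v)}}\prod_{j=1}^n\expect{e^{w_jA_j}}\leq1\quad\text{for all }v\geq0\text{ with }\sum_{i\in I}\frac{w_i}{E_i}<1.$$
\end{corollary}

\begin{remark}
Ignorance of the model costs nothing when the exponents are kept in fixed proportions. Fix $b_i>0$, and let $e(P)$ be the supremum of those $e$ for which $(eb_1,\dots,eb_n)$ is attainable when $P$ is known. The profile $E_i(P)=b_ie(P)$ has demands $[m_i(\nu)-y/b_i]^+$, where $y$ is the infimum of $D(\nu\|P)/e$ over all $P$ and all $0<e<e(P)$. By Theorem~\ref{necessary}, this vector is a limit of points of $\Gamma(\nu_0)$, so the profile is attainable. This agrees with the fact that the rules of \cite{Stolyar08,VL10} need no statistics. Ignorance can matter only when the proportions change with the model, as they must if any flow may be heavy-tailed.
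\end{remark}

\section{The Value of Knowing Which Flows Are Heavy}\label{labels}
\subsection{Known labels}
Let $\mathcal L$ be a set of flows that we wish to protect. The \emph{subnetwork} of $\mathcal L$ is obtained by deleting the other flows, along with their coordinates in the schedules. Let $P_{\mathcal L}$ denote the restriction of a model $P$ to this subnetwork.
\begin{corollary}\label{priority}
Let $E'$ be an attainable profile for the subnetwork of $\mathcal L$. In the full network, a throughput optimal policy gives each $i\in\mathcal L$ an exponent of at least $E_i'(P_{\mathcal L})$, and each flow $j$ the tail coefficient $C_j-1$, under every $P\in\mathcal P$.
\end{corollary}
\emph{Proof:} Set $E_i(P)=E_i'(P_{\mathcal L})$ for $i\in\mathcal L$, and $E_j(P)=0$ otherwise. The flows outside $\mathcal L$ have zero demand. Since $D(\nu\|P)\geq D(\nu_{\mathcal L}\|P_{\mathcal L})$, the flows in $\mathcal L$ demand no more than they do in the subnetwork. The entropy condition is therefore inherited from the subnetwork, and Theorem~\ref{main} applies.\qed

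For example, let $\mathcal L$ consist of one single-hop flow $L$, which can be offered at most $s^*(x)$ units of service in state $x$. By (\ref{closed}), its intrinsic exponent
$$E_L=\sup\left\{\theta\geq0\ \middle|\ \expect{e^{\theta A_L}}\expect{e^{-\theta s^*(X)}}\leq1\right\}$$
is attainable in the subnetwork. Corollary~\ref{priority} shows that the two benefits of priority identified in \cite{JMMT}, namely the exponent $E_L$ and the tail coefficient $C_H-1$, can always be combined with throughput optimality in our model.

\subsection{Unknown labels}
Consider now the single-server system. Let $L$ be a light-tailed and $H$ a heavy-tailed distribution, with $(L,H)\in\mathcal P$. The scheduler knows both distributions, but not whether the model is $(L,H)$ or $(H,L)$. Define
$$E_B=\sup\Big\{\theta\geq0\ \Big|\ \sum_{a\geq0}\sqrt{L(a)H(a)}\;e^{\theta a/2}\leq e^{\theta/4}\Big\}.$$
At $\theta=0$, the sum is the Bhattacharyya coefficient of $L$ and $H$, which is less than one. The sum is finite for small $\theta$ by the Cauchy--Schwarz inequality, so $E_B>0$.
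\begin{theorem}\label{bhatta}
The largest exponent that one policy can guarantee to the light queue under both models is $\min(E_L,E_B)$.
\end{theorem}
\emph{Proof:} Take $E_1(L,H)=E_2(H,L)=E$, and let all other targets be zero. Put
$$x_1=m_1(\nu)-\frac{D(\nu_1\|L)+D(\nu_2\|H)}\theta,\qquad x_2=m_2(\nu)-\frac{D(\nu_1\|H)+D(\nu_2\|L)}\theta.$$
Both quantities are non-decreasing in $\theta$. The entropy condition thus says that $x_1\leq1$, $x_2\leq1$ and $x_1+x_2\leq1$, for all $\nu$ and all $0<\theta<E$. By (\ref{variational}),
$$\sup_\nu\theta x_i=\log\sum_aL(a)e^{\theta a},\qquad\sup_\nu\theta(x_1+x_2)=4\log\sum_a\sqrt{L(a)H(a)}\;e^{\theta a/2}.$$
Both expressions are convex in $\theta$, and non-positive at zero. They are at most $\theta$ on $(0,E)$ exactly when $E\leq\min(E_L,E_B)$.\qed

The loss can be dramatic. If $L$ is a Bernoulli distribution with positive mean, then $E_L=\infty$, whereas $E_B$ is finite as soon as $H(1)>0$. The price is set by the overlap of the two distributions, and the tail coefficient of $H$ does not enter the formula.

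\begin{remark}\label{lrd}
Independence over time is essential for a positive answer. Suppose that $L$ has mean $\lambda\in(\frac12,1)$. Replace $H$ by a stationary ON/OFF source that emits independent samples of $L$ while ON, and nothing while OFF. Let the ON periods be regularly varying with index $C>1$, and the OFF periods long enough for the total load to be below one. The source is ON throughout the first $t$ slots with probability $t^{-(C-1)+o(1)}$. On this event, the inputs have the same distribution under both labelings, and $q_1(t)+q_2(t)>(\lambda-\frac12)t$ with probability tending to one. Thus, for each large $t$ and under one of the two labelings, the light queue exceeds $(\lambda-\frac12)t/2$ with probability at least $t^{-(C-1)+o(1)}$. No policy attains a positive exponent under both.
\end{remark}

\section{Reduced-Load Exponents without Prior Knowledge}\label{reduced}
We finally exhibit a profile that protects every light-tailed flow under every model in $\mathcal P$.

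Given $P$ and a channel distribution $\nu_0$, let $c_i(\nu_0)$ be the largest $c\geq0$ such that $\lambda$, with its $i$-th coordinate replaced by $c$, lies in $\Gamma(\nu_0)$. Set $c_i(\nu_0)=0$ if there is no such $c$. This is the rate left for flow $i$ when the other flows are served at exactly their mean rates. Define
$$G_i(\theta)=\inf_{\nu_0}\left[\theta c_i(\nu_0)+D(\nu_0\|P_0)\right],\qquad E_i^{\rm RL}(P)=\sup\left\{\theta\geq0\ \middle|\ \expect{e^{\theta A_i}}-1\leq G_i(\theta)\right\}.$$
For a constant channel, $G_i(\theta)=\theta c_i$. In that case $E_i^{\rm RL}$ is the workload exponent of an M/G/1 queue with speed $c_i$, fed at unit rate by the bursts of flow $i$ alone. In every case, the other flows enter only through their means.

For Poisson arrivals of bursts, such exponents are suggested by the product-form distributions of processor sharing \cite{Kelly} and of the store-and-forward allocation \cite{BP03,SWZ14}. The following theorem requires no product form, and covers multi-hop routes and channels with unknown statistics.

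\begin{theorem}\label{rl}
The profile $E^{\rm RL}$ is attainable, and $E_i^{\rm RL}(P)>0$ whenever $A_i$ is light-tailed. Hence a single throughput optimal policy, which depends only on the network, gives every flow an exponent of at least $E_i^{\rm RL}(P)$ and the tail coefficient $C_i-1$, under every $P\in\mathcal P$.
\end{theorem}
\emph{Proof:} By Lemma~\ref{near}, $G_i(\theta)\geq\min\left(\theta(\lambda_i+3\epsilon/4),\ \epsilon^2/(32\bar s^2)\right)$. This gives the positivity. The function $G_i$ is concave and vanishes at zero, so the inequality defining $E_i^{\rm RL}(P)$ holds for all $0\leq\theta<E_i^{\rm RL}(P)$.

By the proof of Theorem~\ref{main}, it suffices to verify (\ref{halfspace}) for a test law $\nu$ and a conflict such that $\theta_im_i(\nu)>D(\nu\|P^i)$ for all $i\in I$. Write $\Phi$ for the right side of (\ref{halfspace}). For $i\in I$, let $\lambda^i$ be the rate vector of $P^i$, let $c_i=c_i(\nu_0)$ be computed under $P^i$, and put
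$$\alpha_i=\frac{\ex{P^i}{e^{\theta_iA_i}}-1}{\theta_i},\qquad D_j^i=D(\nu_j\|P_j^i).$$
The definition of the profile gives $\theta_i\alpha_i\leq\theta_ic_i+D_0^i$. By (\ref{gibbs}), we also have $\theta_i\alpha_i\geq\theta_im_i(\nu)-D_i^i>D_0^i$. Hence $c_i>0$, which means that $\lambda^i$, with its $i$-th coordinate replaced by $c_i$, does lie in $\Gamma(\nu_0)$. From (\ref{support}), we conclude that
\begin{equation}\label{budget}
w_i\alpha_i+\sum_{j\neq i}w_j\lambda_j^i\leq\Phi+\gamma_iD_0^i\leq\Phi+D_0^i.
\end{equation}

Next, (\ref{gibbs}) shows that $D_j^i\geq\ex{\nu_j}{\log(1+g)}-\ex{P_j^i}{g}$ for any $g\geq0$. We take $g(a)=\gamma_i(e^{\theta_ia}-1)$ when $j=i$, and $g(a)=w_ja$ for the other flows. The means of these functions under $P^i$ add up to the left side of (\ref{budget}). Therefore
$$D(\nu\|P^i)\geq\ex{\nu}{\log\left(1+\gamma_i(e^{\theta_iA_i}-1)\right)}+\sum_{j\in I,\,j\neq i}\ex{\nu}{\log(1+w_jA_j)}-\Phi.$$
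Multiply by $\gamma_i$, sum over $i\in I$, and collect the terms that involve each flow. Since $\theta_j=w_j/\gamma_j$, this gives
$$\sum_{i\in I}\gamma_iD(\nu\|P^i)\geq\sum_{j\in I}\ex{\nu}{\gamma_j\log\left(1+\gamma_j(e^{w_jA_j/\gamma_j}-1)\right)+(1-\gamma_j)\log(1+w_jA_j)}-\Phi.$$
By Lemma~\ref{scalar} in the appendix, the $j$-th expectation is at least $w_jm_j(\nu)$. This is (\ref{halfspace}). The last assertion follows from Theorem~\ref{main}.\qed

We do not claim that $E^{\rm RL}$ is maximal at each model. However, it cannot be raised uniformly, even with full knowledge of the traffic.
\begin{proposition}\label{sharp}
For every $\delta>0$, there is a model $P\in\mathcal P$ of the single-server system under which no policy gives both flows the exponents $(1+\delta)E_i^{\rm RL}(P)$.
\end{proposition}
\emph{Proof:} Let each $A_i$ equal an integer $B$ with probability $\rho/(2B)$, and zero otherwise, where $0<\rho<1$. Put $\psi(u)=(e^u-1)/u$. Then $c_i=1-\rho/2$, and $E_i^{\rm RL}=u_1/B$, where $\psi(u_1)=(2-\rho)/\rho$.

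Suppose that both flows attain exponents larger than $u/B$. Corollary~\ref{known}, with $w_1=w_2=u/(2B)$, gives
$$2\log\left(1+\frac\rho{2B}(e^{u/2}-1)\right)\leq\frac u{2B}.$$
This fails for all large $B$ if $u>u_2$, where $\psi(u_2/2)=1/\rho$. As $\rho\uparrow1$, both $u_1$ and $u_2$ are asymptotic to $4(1-\rho)$. We can therefore choose $\rho$ and $u$ with $u_2<u<(1+\delta)u_1$, and then take $B$ large.\qed

\section{Concluding Remarks}\label{concl}
For networks with fixed routes and independent i.i.d.\ inputs satisfying the assumptions of Section~\ref{prelim}, we characterized the queue length exponents that one policy can guarantee over an arbitrary family of traffic models. At the level of exponents, a policy amounts to a rule for rationing service when the observed traffic overloads the network. Throughput optimality and optimal tail coefficients impose no further constraint. The constraints that remain come from competition among the protected flows, and from traffic patterns that are plausible under several models.

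The results have three limitations. First, the converse concerns bounds that hold uniformly in time, and steady states of regenerative policies. A policy that never forgets may eventually learn the model, and its limiting distribution alone is not constrained by Theorem~\ref{necessary}. Second, we have optimized exponents and not prefactors. Because the blocks grow slowly, the prefactors under entropy rationing can be very large near the boundary of the rate region. Third, the demands may be hard to compute for a general profile.

It would be useful to know whether a policy of max-weight type can attain the same profiles with moderate prefactors. The corresponding characterization for traffic that is correlated in time also remains open, and Remark~\ref{lrd} shows that long-range dependence changes the answer qualitatively.

\appendix
\section{Technical Lemmas}
\begin{lemma}\label{passage}
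Let $1<p\leq2$, $\eta>0$ and $\ell\geq1$. Let $U\geq0$ and $Z_1,\dots,Z_k$ be independent, with $\expect{Z_u}\leq-\eta$, $\expect{|Z_u|^p}\leq c\ell^p$ and $\expect{U^p}\leq c\ell^p$. Let $R$ be the first $u\geq0$ with $U+Z_1+\dots+Z_u\leq0$, or $R=k$ if there is none. Then
$$\expect{R^p}\leq c'\ell^{p^2/(p-1)},$$
where $c'$ depends only on $c$, $p$ and $\eta$.
\end{lemma}
\emph{Proof:} Let $\Delta_u=Z_u-\expect{Z_u}$ and $\xi_u=\Delta_1+\dots+\Delta_u$. If $R\geq1$, the walk is positive at step $R-1$. Hence, in all cases,
$$R\leq1+\frac1\eta\Big(U+\max_{u\leq R}|\xi_u|\Big).$$
The Burkholder--Davis--Gundy inequality \cite{Burkholder}, applied to the stopped martingale, gives
$$\expect{\max_{u\leq R}|\xi_u|^p}\leq c_p\,\expect{\Big(\sum_{u\leq R}\Delta_u^2\Big)^{p/2}}\leq c_p\,\expect{\sum_{u\leq R}|\Delta_u|^p}\leq c_1\ell^p\,\expect R.$$
Here we used $p\leq2$, and the independence of $\{R\geq u\}$ and $\Delta_u$. The finite number $y=\expect{R^p}^{1/p}$ thus satisfies $y^p\leq c_2\ell^p(1+y)$. Either $y\leq1$, or $y^{p-1}\leq2c_2\ell^p$.\qed

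\begin{lemma}\label{drift}
Let $p>1$ and $\eta,\ell>0$. If $\expect Y\leq-\eta\ell$ and $\expect{|Y|^p}\leq c\ell^p$, then for all $w\geq0$,
$$\expect{([w+Y]^+)^p}\leq w^p-\frac\eta2\ell w^{p-1}+c'\ell^p,$$
where $c'$ depends only on $c$, $p$ and $\eta$.
\end{lemma}
\emph{Proof:} By scaling, we may take $\ell=1$. For all real $y$,
$$|w+y|^p\leq w^p+pw^{p-1}y+c_p|y|^p+c_pw^{p-2}y^2,$$
where the last term is omitted if $p\leq2$. This follows from the H\"older continuity of the derivative of $|\cdot|^p$ when $p\leq2$, and from Taylor's theorem when $p>2$. Now take expectations. If $p>2$, the last term contributes at most $c_1w^{p-2}\leq\frac\eta2w^{p-1}+c_2$.\qed

\begin{lemma}\label{scalar}
For $0<\gamma\leq1$ and $y\geq0$,
$$\gamma\log\left(1+\gamma(e^{y/\gamma}-1)\right)+(1-\gamma)\log(1+y)\geq y.$$
\end{lemma}
\emph{Proof:} The two sides agree at $y=0$. The derivative of their difference is
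$$(1-\gamma)\left(\frac1{1+y}-\frac1{1+\gamma(e^{y/\gamma}-1)}\right),$$
which is non-negative because $\gamma(e^{y/\gamma}-1)\geq y$.\qed

\end{document}
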